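# On Direct Proofs of the Cycle Theorems for Datalog¬

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trinh, Benhamou, Soliman and Fages proved that if the atom dependency graph of a Datalog¬ program has no odd cycle, then every regular model of the program is two-valued, hence stable. Their proof unfolds the program, encodes it as a Boolean network, and applies a theorem on asynchronous attractors. We give a short proof that works on the original program and uses no outside result except the Knaster–Tarski theorem. It applies unchanged to normal logic programs with a well-founded stratification. We also give self-contained proofs of their other three main results, on stable trap spaces, even cycles and uni-rule programs. For Datalog¬ programs, these proofs remove the tightness assumption from their uni-rule theorem on odd cycles and from their $2^{|W|}$ bound on the number of regular models, where $W$ meets every even cycle.

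**Keywords:** Datalog, regular model, stable model, atom dependency graph, trap space, feedback vertex set

## 1 Introduction

*Datalog¬* is the function-free fragment of normal logic programming. A Datalog¬ program may have no stable model (Gelfond and Lifschitz 1988). It always has a *regular model*, that is, a three-valued stable model whose defined part cannot be extended (You and Yuan 1994). The main theorem of Trinh et al. (2025) says that a regular model can leave an atom undefined only if the atom dependency graph has a cycle with an odd number of negative arcs.

You and Yuan (1994) stated this result for programs with a well-founded stratification. Trinh et al. (2025) found that the original argument covers only programs without positive body atoms. They proved the Datalog¬ case and reported the case of function symbols as open. Their proof first replaces the program by its least fixpoint, a program without positive body atoms. It then needs the following results:

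- the replacement preserves stable partial models (Aravindan and Dung 1995);
- the replacement creates no odd cycle (Fages 1994);
- the stable and supported partial models of the new program agree;
- its minimal supported partial models are the minimal trap spaces of a Boolean network;
- a Boolean network without odd cycles has no cyclic asynchronous attractor (Richard 2010).

The underlying combinatorial idea is older, and goes back to the kernel theorem of Richardson (1953). Papadimitriou and Yannakakis (1997) use it to build a model by repeatedly simplifying the ground program, removing unfounded sets and breaking ties. The argument closest to ours is the proof by Dung (1995) that the preferred extensions of a limited controversial argumentation framework are stable. It passes to the undecided part of the framework and grows a self-defending set from a suitably minimal argument. Bondarenko et al. (1997) carry this over to assumption-based frameworks. To reach regular models by that route, one must also translate the program, match the two semantics, and transfer the parity condition.

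We borrow from this line of work the choice of a minimal element and the division of its ancestors by parity. Our simplification is to do this on the atoms of the given program. A short induction (Lemma 4.1) shows that the Gelfond–Lifschitz operator transmits changes only along odd walks. With it, a smaller trap space can be written down in one step. No program is unfolded, reduced or translated, and positive loops need no separate treatment.

The results are as follows.

1. **Odd Cycles.** If a Datalog¬ program, or any normal logic program with a well-founded stratification, has no odd cycle, then its regular models are two-valued. The whole proof consists of Section 3, Lemma 4.1 and Theorem 4.1. In view of the argumentation results above, we claim the proof rather than the infinite case as our contribution.
2. **Trap Spaces.** The regular models of any normal logic program are its minimal stable trap spaces. The proofs of Trinh et al. (2025, 2026) use the least fixpoint transformation, and ours does not.
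3. **Uni-rule Programs.** If every odd cycle of a uni-rule Datalog¬ program has an internal delocalizing triple, then its regular models are two-valued. We do not assume tightness, and we prove the required theorem of Richard and Ruet (2013) directly.
4. **Even Cycles and Upper Bounds.** If a set $W$ meets every even cycle of a Datalog¬ program, then the program has at most $3^{|W|}$ supported partial models and at most $2^{|W|}$ regular models. Without even cycles, it has exactly one of each.

**Paper Structure.** Section 2 fixes notation. Section 3 relates regular models to trap spaces. Section 4 proves the results on cycles, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Syntax

A *normal logic program* (NLP) $P$ is a finite set of first-order rules
$$p \leftarrow p_1,\dots,p_m,{\sim}p_{m+1},\dots,{\sim}p_k .$$
Such a rule $r$ has head $\mathsf h(r)=p$, positive body $\mathsf b^+(r)=\{p_1,\dots,p_m\}$ and negative body $\mathsf b^-(r)=\{p_{m+1},\dots,p_k\}$. We write $\mathsf{HB}_P$ for the Herbrand base and $\mathsf{gr}(P)$ for the ground instantiation. From now on, atoms and rules are members of these two sets.

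A *Datalog¬ program* is an NLP without function symbols, so both sets are finite. A program is *uni-rule* if each atom heads at most one rule.

### 2.2 Atom Dependency Graph

The graph $\mathsf{adg}(P)$ has vertex set $\mathsf{HB}_P$. For each rule $r$, it has a positive arc to $\mathsf h(r)$ from every atom of $\mathsf b^+(r)$, and a negative arc to $\mathsf h(r)$ from every atom of $\mathsf b^-(r)$. An arc is determined by its endpoints and its sign.

*Walks* are directed, may repeat vertices, and may have length zero. A *cycle* is a closed walk of positive length with no repeated vertex apart from its ends. A walk is *even* or *odd* according to its number of negative arcs. A Datalog¬ program is *tight* if every cycle has a negative arc.

A graph with an odd closed walk has an odd cycle. Indeed, a repeated vertex splits the walk into two shorter closed walks, one of which is odd.

The *strata* of $P$ are the strongly connected components of $\mathsf{adg}(P)$. One stratum is below another if a walk leads from the first to the second. The program has a *well-founded stratification* if there is no infinite strictly descending chain of strata. Every Datalog¬ program has one.

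### 2.3 Semantics of Negation

A *three-valued interpretation* is a map $I\colon \mathsf{HB}_P\to\{0,\frac12,1\}$, where $\frac12$ means undefined. Put $L=\{a : I(a)=1\}$ and $U=\{a : I(a)>0\}$. We identify $I$ with the non-empty interval
$$[L,U]=\{X : L\subseteq X\subseteq U\}.$$
Containment and minimality of interpretations refer to inclusion of intervals, which is the order $\le_s$ of Trinh et al. (2025). If $L=U$, then $I$ is *two-valued* and is also identified with the set $L$.

Negation is evaluated by $x\mapsto 1-x$, conjunction by minimum, and disjunction by maximum. An empty conjunction is $1$ and an empty disjunction is $0$. A *model* gives the head of each rule at least the value of its body.

**Stable and Supported Partial Models.** The *reduct* $P^I$ replaces each literal ${\sim}b$ in $\mathsf{gr}(P)$ by the constant $1-I(b)$. The interpretation $I$ is a *stable partial model* if it is the pointwise least three-valued model of $P^I$ (Przymusinski 1990). A *regular model* is a minimal stable partial model.

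Let $\mathsf{rhs}(a)$ be the disjunction of the bodies of the rules with head $a$. Then $I$ is a *supported partial model* if $I(a)=I(\mathsf{rhs}(a))$ for every atom $a$. *Stable models* and *supported models* are the two-valued cases of these notions. In particular, every stable model is regular.

**Stable Trap Spaces.** Let $X$ be a set of atoms. Call a set $Z$ *$X$-closed* if it contains $\mathsf h(r)$ whenever $\mathsf b^+(r)\subseteq Z$ and $\mathsf b^-(r)\cap X=\emptyset$. The Gelfond–Lifschitz operator $F$ sends $X$ to the least $X$-closed set. It reverses inclusion.

The set $F(X)$ is obtained from $\emptyset$ by applying, in rounds, the rules with $\mathsf b^-(r)\cap X=\emptyset$. The *rank* of an atom in $F(X)$ is the finite round in which it first appears.

A *stable trap space* is a non-empty interval that $F$ maps into itself.

## 3 Regular Models and Trap Spaces

In this section, $P$ is any NLP. We start with the classical alternating fixpoint description of stable partial models (see Van Gelder 1993; You and Yuan 1995), and include its proof.

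**Proposition 3.1.** *An interpretation $I=[L,U]$ is a stable partial model iff $F(U)=L$ and $F(L)=U$. In that case, $I$ is a stable trap space.*

*Proof.* Under an interpretation $[L',U']$, the body of a rule $r$ in $P^I$ has value $1$ iff $\mathsf b^+(r)\subseteq L'$ and $\mathsf b^-(r)\cap U=\emptyset$. It has a non-zero value iff $\mathsf b^+(r)\subseteq U'$ and $\mathsf b^-(r)\cap L=\emptyset$. So $[L',U']$ is a model of $P^I$ iff $L'$ is $U$-closed and $U'$ is $L$-closed. Since $F(U)\subseteq F(L)$, the least model is $[F(U),F(L)]$.

For the last claim, $L\subseteq X\subseteq U$ implies $F(U)\subseteq F(X)\subseteq F(L)$. ∎

The usual construction of the well-founded model, carried out inside a trap space, gives a partial converse.

**Lemma 3.1.** *Every stable trap space contains a stable partial model.*

*Proof.* The trap space is a complete lattice on which $F^2$ is monotone. By the Knaster–Tarski theorem, a monotone self-map of a complete lattice has a least fixpoint. Let $K$ be that of $F^2$. Then $F(K)$ is also a fixpoint of $F^2$ in this lattice, so $K\subseteq F(K)$. By Proposition 3.1, $[K,F(K)]$ is a stable partial model. ∎

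**Theorem 3.1.** *The regular models of an NLP are exactly its minimal stable trap spaces.*

*Proof.* Every stable partial model is a stable trap space, and every stable trap space contains a stable partial model. So the two families have the same minimal members. ∎

The interval $[\emptyset,\mathsf{HB}_P]$ is a stable trap space. By finiteness, every Datalog¬ program therefore has a regular model.

## 4 Graphical Analyses of Datalog¬ Programs

Table 1 matches our statements with those of Trinh et al. (2025). Its first four rows are the theorems that they label as main results.

*Table 1. Correspondence of results.*

| Topic | Trinh et al. (2025) | Here | Scope here |
|---|---|---|---|
| **Odd cycles** | Theorem 4.7 | **Theorem 4.1** | NLPs with a well-founded stratification |
| Delocalizing triples | Theorem 4.10 | Theorem 4.2 | Uni-rule Datalog¬, tight or not |
| Even cycles | Theorem 4.12 | Theorem 4.3 | Datalog¬ |
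| Trap spaces | Theorem 5.4 | Theorem 3.1 | All NLPs |
| Upper bounds | Theorems 4.18, 4.20, 4.22 | Theorem 4.4 | Datalog¬, tight or not |

### 4.1 Model Existence and Odd Cycles

#### General Programs

We need only one fact linking $F$ to the graph. It is in the spirit of the signed dependencies of Kunen (1989).

**Lemma 4.1.** *Let $P$ be an NLP and let $X,Y$ be sets of atoms. If $b\in F(X)\setminus F(Y)$, then some atom of $Y\setminus X$ has an odd walk to $b$.*

*Proof.* We use induction on the rank of $b$ in $F(X)$. Let $r$ be a rule that first derives $b$ there. Since $b\notin F(Y)$, either $\mathsf b^-(r)$ meets $Y$, or some $b'\in\mathsf b^+(r)$ lies outside $F(Y)$.

In the first case, since $\mathsf b^-(r)\cap X=\emptyset$, a negative arc leads from $Y\setminus X$ to $b$. In the second case, $b'\in F(X)\setminus F(Y)$ has smaller rank. We extend the odd walk to $b'$ by the positive arc from $b'$ to $b$. ∎

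**Theorem 4.1 (main result).** *Let $P$ be a Datalog¬ program or, more generally, an NLP with a well-founded stratification. If $\mathsf{adg}(P)$ has no odd cycle, then every regular model of $P$ is two-valued.*

*Proof.* Let $[L,U]$ be a regular model, so that $F(L)=U$ and $F(U)=L$. Suppose that $D=U\setminus L$ is non-empty. Choose $a\in D$ in a stratum that is minimal among those meeting $D$, and put
$$E=\{b\in D : b \text{ has an even walk to } a\},\qquad O=\{b\in D : b\text{ has an odd walk to } a\}.$$
By minimality, $a$ has a walk back to every atom of $E\cup O$. An atom of $E\cap O$ would thus lie on an odd closed walk, so $E\cap O=\emptyset$. Also $a\in E$. Hence
$$T=[\,L\cup E,\ U\setminus O\,]$$
is a non-empty interval strictly inside $[L,U]$.

Let $Z\in T$. We know that $F(Z)\in[L,U]$, and we show that $F(Z)\in T$.

- Suppose that $b\in E\setminus F(Z)$. Then $b\in F(L)\setminus F(Z)$. By Lemma 4.1, some $c\in Z\setminus L\subseteq D$ has an odd walk to $b$. So $c\in O$, contradicting $Z\cap O=\emptyset$.
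- Suppose that $b\in O\cap F(Z)$. Then $b\in F(Z)\setminus F(U)$. By Lemma 4.1, some $c\in U\setminus Z\subseteq D$ has an odd walk to $b$. So $c\in E$, contradicting $E\subseteq Z$.

Thus $T$ is a stable trap space strictly inside a regular model. This contradicts Theorem 3.1. ∎

**Corollary 4.1.** *In a Datalog¬ program without odd cycles, the regular models are the stable models, and at least one exists.*

*Proof.* Regular models exist by Section 3, and are two-valued by Theorem 4.1. ∎

**Example 4.1.** Let $P=\{p\leftarrow{\sim}q;\ q\leftarrow{\sim}p;\ p\leftarrow r;\ r\leftarrow p\}$. This program has no odd cycle and is not tight. The interval $[\emptyset,\{p,q,r\}]$ is a stable partial model. Choosing $a=p$ gives $E=\{p,r\}$ and $O=\{q\}$, so $T$ is the stable model $\{p,r\}$. Choosing $a=q$ gives the stable model $\{q\}$.

#### Uni-rule Programs

In a uni-rule program, certain odd cycles are harmless.

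**Definition 4.1** (Richard and Ruet 2013). An *internal delocalizing triple* of a cycle $C$ consists of vertices $u,v_1,v_2$ of $C$, with $v_1\ne v_2$, such that the graph has a positive arc $u\to v_1$ and a negative arc $u\to v_2$, neither belonging to $C$.

Call a uni-rule Datalog¬ program *delocalized* if each of its odd cycles has such a triple. We work with its ground rules and keep the set of atoms fixed. The arcs into an atom $w$ correspond to the body literals of its only rule. We call an arc *true* or *false* in a two-valued interpretation according to the value of its literal.

To *freeze* $w$ to $1$ is to make the fact $w\leftarrow$ its only rule. To freeze $w$ to $0$ is to leave it with no rule. Either operation deletes exactly the arcs into $w$. A surviving cycle avoids $w$ and so keeps its internal triples. Hence freezing preserves the property of being delocalized.

The next lemma is Theorem 3′ of Richard and Ruet (2013) in the language of programs. They obtain it through kernels of digraphs. Our proof is a direct induction, although deleting a vertex and then following a minimal path is a familiar device in kernel theory (Galeana-Sánchez and Neumann-Lara 1984).

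**Lemma 4.2.** *Every delocalized program $P$ has a supported model.*

*Proof.* We use induction on the number of arcs. If there is no arc, the set of facts is a supported model. Otherwise, choose an atom $v$ with an incoming arc, freeze it to $0$, and let $X$ be a supported model of the result. If some arc of $P$ into $v$ is false in $X$, then $X$ is a supported model of $P$. So assume that all arcs into $v$ are true. Below, arcs are those of $P$, and "true" and "false" refer to $X$.

Call an arc into an atom $w\neq v$ *active* if it has the same truth value as $w$. Every arc into a true atom is active, and so is every false arc.

Mark $v$. Then mark further atoms one at a time, for as long as possible, by this rule: *an atom may be marked if it has an active arc from a marked atom and no false arc from an unmarked atom.*

When the process stops, a true unmarked atom has only unmarked body atoms. A false unmarked atom has either no rule or a false arc from an unmarked atom. Therefore:

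$(*)$ If a two-valued $Y$ agrees with $X$ on the unmarked atoms, then $Y(\mathsf{rhs}(w))=Y(w)$ for every unmarked $w$.

**Case 1: every arc into $v$ comes from an unmarked atom.** In $P$, freeze $v$ to $1$ and each unmarked $w$ to $X(w)$. By induction, the result has a supported model $Y$. The equation $Y(w)=Y(\mathsf{rhs}(w))$ of $P$ holds at unmarked atoms by $(*)$. It holds at $v$, whose body is still true in $Y$. It holds at the other atoms because their rules are unchanged. So $Y$ is a supported model of $P$.

**Case 2: some arc into $v$ comes from a marked atom.** Tracing the marking back from that atom gives a cycle
$$v=w_0\to w_1\to\dots\to w_k\to v\qquad(k\ge0)$$
whose first $k$ arcs are active and whose atoms $w_0,\dots,w_k$ were marked in this order. Let $C$ be a shortest cycle of this kind.

The endpoints of an active arc have different truth values iff the arc is negative. The last arc is true and $v$ is false, so its endpoints have different values iff it is positive. The value changes an even number of times around $C$. Hence $C$ is odd, and it has an internal delocalizing triple.

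The two arcs of the triple leave the same atom with opposite signs, so one of them is false, say $w_i\to w_j$. This arc is active and $j\ne0$. The marking rule then gives $i<j$. If $j>i+1$, the arc shortens $C$. If $j=i+1$, it is an arc of $C$, because two active arcs with the same endpoints have the same sign. Both are impossible, so Case 2 does not occur. ∎

**Theorem 4.2.** *Let $P$ be a uni-rule Datalog¬ program in which every odd cycle has an internal delocalizing triple. Then every regular model of $P$ is two-valued. In particular, $P$ has a stable model.*

Before the proof, we record a standard fact that is also needed for even cycles.

**Proposition 4.1.** *Every stable partial model $I=[L,U]$ of an NLP is a supported partial model.*

*Proof.* An atom $a$ lies in $F(X)$ iff it heads a rule $r$ with $\mathsf b^+(r)\subseteq F(X)$ and $\mathsf b^-(r)\cap X=\emptyset$. For $X=U$, this says that $I(a)=1$ iff $I(\mathsf{rhs}(a))=1$. For $X=L$, it says that $I(a)>0$ iff $I(\mathsf{rhs}(a))>0$. ∎

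*Proof of Theorem 4.2.* Let $I=[L,U]$ be a regular model. Freeze every atom that is defined in $I$ to its value. By Lemma 4.2, the result has a supported model $M$, and $M\in[L,U]$.

For a frozen atom $w$, Proposition 4.1 gives $I(\mathsf{rhs}(w))=I(w)\in\{0,1\}$. Assigning values to undefined atoms does not change a formula whose value is already $0$ or $1$. So $M$ is a supported model of $P$. In particular, $M$ is $M$-closed, and $F(M)\subseteq M$.

Conversely, $M\subseteq U=F(L)$. We show that each $w\in M$ lies in $F(M)$, by induction on its rank in $F(L)$. The only rule for $w$ has a body that is true in $M$. Its positive body atoms lie in $M$ and have smaller rank, so they lie in $F(M)$. Hence $w\in F(M)$.

Thus $M$ is a stable model inside $I$, and $I=[M,M]$ by minimality. ∎

**Remark 4.1.** Trinh et al. (2025) prove Theorem 4.2 for tight programs. The statement without tightness settles their Conjectures 4.1 and 4.2.

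### 4.2 Model Uniqueness and Even Cycles

Aracena (2008) finds an even cycle by tracing backwards the disagreement between two fixed points of a Boolean network. The same idea works with three values if one follows the largest disagreement.

**Lemma 4.3.** *Let $I\ne J$ be supported partial models of a Datalog¬ program. Put $d=I-J$ and $\delta=\max_a|d(a)|$. Then there is an even cycle on which $|d|$ is constantly $\delta$.*

*Proof.* Let $d(v)=\delta$. Since $I(v)>0$, some rule for $v$ has a body of value $I(v)$ under $I$. Under $J$, this body has value at most $J(v)<1$. So it contains a literal $\ell$ with $J(\ell)\le J(v)$, while $I(\ell)\ge I(v)$. By the maximality of $\delta$, we get $I(\ell)-J(\ell)=\delta$. The case $d(v)=-\delta$ is symmetric.

Thus every atom $v$ with $|d(v)|=\delta$ has an incoming arc $u\to v$ that is either positive with $d(u)=d(v)$, or negative with $d(u)=-d(v)$. Follow such arcs backwards until an atom repeats. Around the resulting cycle, $d$ changes sign exactly at the negative arcs. So the cycle is even. ∎

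**Theorem 4.3.** *A Datalog¬ program without even cycles has exactly one supported partial model. This is also its only stable partial model and its only regular model.*

*Proof.* By Lemma 4.3, there is at most one supported partial model. A regular model exists, and every stable partial model is supported by Proposition 4.1. ∎

In contrast with Theorem 4.1, a well-founded stratification cannot replace finiteness here.

**Counter-example 4.1.** Consider the NLP
$$\{\,p(X)\leftarrow{\sim}q(X);\quad q(X)\leftarrow{\sim}p(s(X));\quad p(X)\leftarrow{\sim}p(0),{\sim}t;\quad t\leftarrow\,\}.$$
Write $p_n=p(s^n(0))$ and $q_n=q(s^n(0))$. There are two strata, namely $\{t\}$ and the set of all other atoms. Every cycle has the form $p_0\to p_n\to q_{n-1}\to p_{n-1}\to\dots\to p_0$ and has $2n+1$ negative arcs, so no cycle is even. Yet $\{t,p_0,p_1,\dots\}$ and $\{t,q_0,q_1,\dots\}$ are both stable models.

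This program has no positive body atoms. So Theorem 4.2 of Trinh et al. (2025), which asserts uniqueness for such NLPs, needs a further hypothesis. Their Datalog¬ results are not affected.

### 4.3 Number of Models and Feedback Vertex Sets

Lemma 4.3 also gives the upper bounds.

**Theorem 4.4.** *Let $P$ be a Datalog¬ program, and let $W$ be a set of atoms that meets every even cycle of $\mathsf{adg}(P)$. Then $P$ has at most $3^{|W|}$ supported (hence also stable) partial models, and at most $2^{|W|}$ regular (hence also stable) models.*

*Proof.* By Lemma 4.3, distinct supported partial models differ on $W$. This gives the first bound.

Let $I\ne J$ be regular models. If their intervals met, the intersection would be a stable trap space inside both, contrary to Theorem 3.1. So some atom is true in one model and false in the other, which means that $\delta=1$. By Proposition 4.1 and Lemma 4.3, some atom of $W$ is true in one model and false in the other. Hence the map $I\mapsto\{w\in W : I(w)=1\}$ is injective on regular models. ∎

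**Remark 4.2.** Trinh et al. (2025) prove the $2^{|W|}$ bound on regular models for tight programs. The general case is their Conjecture 4.3.

## 5 Conclusion

The odd cycle theorem for Datalog¬ follows from two facts about the Gelfond–Lifschitz operator: each of its trap spaces contains a stable partial model, and it transmits changes only along odd walks. Neither fact needs finiteness, so the proof covers all NLPs with a well-founded stratification. The notion of trap space, which Trinh et al. brought over from Boolean networks, remains central, while the encoding and the attractor theory can be dropped.

For Datalog¬ programs, direct arguments also give the uni-rule theorem, the uniqueness theorem and the counting bounds, without tightness. We have not treated the refinements of the even cycle results by delocalizing triples, including Conjecture 4.4 of Trinh et al. (2025).
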